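# BEST EXPLORATION FOR A MAX-MIN IS ALMOST FIBONACCIAN

Claude

*Autonomous unpublished manuscript*

#### SUMMARY

Given $k\ge2$ unimodal functions on an interval of length $L>1$, we want a unit subinterval containing the point where their minimum is largest. One evaluation gives the exact value of one function at one point. Procedures are deterministic and are judged by their worst case.

Let $\tau=(1+\sqrt5)/2$ and $\ell=\log_\tau L$. Fibonacci search applied to the minimum takes about $k\ell$ evaluations. We show that the optimal number is $\ell+\Theta(\sqrt{k\ell}+k)$, uniformly in $k$ and $L$. For two functions it is $\ell+(\kappa+o(1))\sqrt\ell$ as $L\to\infty$, with an explicit constant $\kappa=2.065\ldots$. On sufficiently large domains, both results also hold for concave functions and for functions on a discrete set.

---

A design is often judged by the worst of several criteria, each of which needs its own experiment. Fibonacci search minimizes the number of designs tried, but it measures every criterion for each of them. We ask how much can be saved by measuring one criterion at a time.

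**Definition:** A function $f$ is *unimodal* if $f(y)>\min(f(x),f(z))$ whenever $x<y<z$. Equivalently, it increases strictly on an initial part of its interval and decreases strictly on the rest. The point separating the parts is its *peak*.

Monotone functions, always meant strictly, are unimodal. If $f_1,\dots,f_k$ are unimodal on $[0,L]$, so is $f=\min_i f_i$, and its peak lies between the extreme peaks of the $f_i$. Let $N_k(L)$ be the least number of evaluations that always suffices to confine the peak of $f$ to a closed unit interval.

Kiefer [1] and Johnson [2] settled the case $k=1$. With $F_0=F_1=1$, the supremum of the lengths that $n$ evaluations can handle is the Fibonacci number $F_n$. After $t$ evaluations, $1\le t<n$, their bracket is $F_{n-t+1}/F_n$ of the original. The limiting golden section procedure divides the bracket by $\tau$ at each evaluation after the first. Johnson also showed that $n$ evaluations find the maximum on $F_{n+1}-1$ discrete points. We use these results, together with $\tau^{n-1}\le F_n\le\tau^n$ and $F_n\sim\tau^{n+1}/\sqrt5$.

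Witzgall [3] treated a prescribed first evaluation, and noted that concavity does not improve the worst case for one function. Max-min problems with more powerful basic operations are surveyed in [4]. The closest result I know for several functions is that of Gao, Guibas, Kirkpatrick, Laaser and Saxe [5]: finding the largest of $k$ numbers from a set of size $H$ takes $\Theta(k+\log H)$ tests of single numbers. Here we obtain the leading coefficient and the order of the second term, and for two functions the coefficient of that term as well.

**Theorem 1.** *Consider the search for the peak of $f=\min(g,h)$ under each of these hypotheses:*

- *$P_0$: $g$ is increasing and $h$ is decreasing;*
- *$P_1$: $g$ is increasing and $h$ is unimodal;*
- *$P_2$: $g$ and $h$ are unimodal.*

*Put $c_1=1$, $c_2=\log_\tau(\sqrt5/\tau)$ and $\kappa_0=0$, and let $\kappa_j$ be the positive root of*
$$\kappa_j(\kappa_j-\kappa_{j-1})=2c_j\qquad(j=1,2).$$
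*As $L\to\infty$, the optimal number of evaluations for $P_j$ is $\ell+(\kappa_j+o(1))\sqrt\ell$. In particular $\kappa_1=\sqrt2$, and*
$$N_2(L)=\ell+(\kappa_2+o(1))\sqrt\ell,\qquad \kappa_2=\frac{1+\sqrt{\log_\tau25-3}}{\sqrt2}=2.065\ldots$$

Proof. We give three procedures and then show that they cannot be improved. The mirror image of $P_1$ will also be called $P_1$.

*Procedure for $P_0$.* Let $x<y$, with $g$ known at one of these points and $h$ at the other. If the value of $g$ is at most that of $h$, then $g(x)<h(x)$, so the peak is at least $x$. Otherwise $g(y)>h(y)$, so the peak is at most $y$. These are the usual two eliminations. We may therefore run golden section search, always evaluating at the new point the function not known at the retained point. This costs $\ell+O(1)$.

*Procedure for $P_1$.* Let $u=\lceil\sqrt{2\ell}\,\rceil$. Apply golden section search to $h$ in runs of $u,u-1,\dots$ steps, as in the familiar two-egg puzzle, until the bracket has length at most 1. After each run, with bracket $[l,r]$, evaluate $g(r)$.

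The peak of $f$ is at least $l$. If $r<L$, then $h(r)$ is known and does not exceed a value of $h$ to its left. Hence the bracket contains the peak of $f$ if $r=L$ or $g(r)\ge h(r)$. Otherwise the peak lies in the previous bracket, at or to the right of $r$, where we have $P_0$.

Such a failure after run $j$ wastes at most $u+1-j$ steps and $j$ checks. The total is always at most $\ell+\sqrt{2\ell}+O(1)$.

*Procedure for $P_2$.* Put $\sigma=\kappa_2-\sqrt2$ and $I_0=[0,L]$. We construct closed intervals $I_1,I_2,\dots$ containing alternately the peaks of $g$ and of $h$. Write $\lambda_j=\log_\tau|I_j|$. Let $I_j^+$ be $I_j$ lengthened by $|I_j|/\ell$ at each end, within $[0,L]$.

While $\lambda_j>\ell^{1/3}$, run $j+1$ applies Fibonacci search on $I_j^+$ to the function whose turn it is. It uses $s_{j+1}=\lceil\sigma\sqrt{\lambda_j}\,\rceil$ evaluations. After $O(\log\ell)$ of them the bracket is shorter than $|I_j|/\ell$, and there are two cases.

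If the bracket then meets $I_j$, it contains no end of $I_j^+$ except possibly $0$ or $L$. So it contains the true peak of the function being searched. Both peaks, and hence the peak of $f$, lie in $I_j^+$. We finish the run and call its final bracket $I_{j+1}$.

If the bracket misses $I_j$, the run *fails*, and we know an open interval lying between the two peaks. Comparing $f$ at two points of that interval confines the peak of $f$ to a side on which $g$ or $h$ is monotone. We finish with the procedure for $P_1$.

Since $F_s=\tau^{s-c_2+o(1)}$, a completed run gives
$$\lambda_{j+1}=\lambda_j-s_{j+1}+c_2+o(1),\qquad \sqrt{\lambda_{j+1}}\le\sqrt{\lambda_j}-\sigma/2+o(1),$$
uniformly in $j$. As $2c_2/\sigma=\kappa_2$, the first $j$ runs cost at most
$$\ell-\lambda_j+\kappa_2\bigl(\sqrt\ell-\sqrt{\lambda_j}\bigr)+o(\sqrt\ell).$$

Run 1 cannot fail. If run $j+2$ fails, the peak of $f$ is known to lie in $I_j^+$. All the work after run $j$ then costs at most
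$$s_{j+1}+O(\log\ell)+\lambda_j+\sqrt{2\lambda_j}=\lambda_j+\kappa_2\sqrt{\lambda_j}+O(\log\ell).$$
If no run fails, we finish with $O(\ell^{1/3})$ evaluations of $f$ itself. Either way the total is at most $\ell+(\kappa_2+o(1))\sqrt\ell$.

*Free intervals.* Let $A_j(n)$ be the supremum of the lengths for which $P_j$ can be solved with $n$ evaluations. We act as an adversary against a correct procedure, which we may assume uses all its evaluations. We omit the subscript for the problem being played.

Let $J$ be an open interval containing no evaluated point. Call $J$ *free for $P_j$* if we can define the functions outside $J$, consistently with our answers, and choose an open interval $V$ of values, so that the following holds. Inserting on $J$ any instance of $P_j$ with values in $V$ gives a legitimate instance whose minimum has the same peak as the inserted one. "Free" alone refers to the problem being played.

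Any instance can be compressed into $V$ by a common increasing map. So $|J|\le A_j(m)$ if $m$ evaluations remain. An evaluation outside $J$ can be answered so that $J$ stays free.

Say that known values *rise toward* $J$ if they increase strictly as $J$ is approached from either side. We use three constructions. In each, the minimum is put below $V$ at both ends of $J$, so that the peak is preserved.

(a) When all functions are merely unimodal, $J$ is free if the known values of each rise toward $J$. Take $V$ above all these values.

(b) In $P_1$, $J$ is free if the known values of $h$ are negative and rise toward $J$, while those of $g$ are positive and increasing. Take $V$ positive, inside the gap between the values of $g$ on the two sides of $J$.

(c) In $P_j$, $j=1,2$, suppose that $g$ has not been evaluated and that the values of $h$ rise toward an interval to the left of $J$. Then $J$ is free for $P_{j-1}$. Give $h$ its peak in that interval, and let it descend through a gap $V$ on $J$. Put $g$ below $V$ on the left of $J$. On the right of $J$, put $g$ above $V$ if $j=1$ and below $V$ if $j=2$.

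Suppose that two disjoint free intervals have lengths $a\le b$ and that $m\ge1$ evaluations remain. The next evaluation misses one of them, so
$$a\le A(m-1),\qquad b\le A(m).\tag{1}$$
Both sides of the first evaluation are free in all three problems; for $P_0$, take $V$ on the appropriate side of the one known value. Since $A_j(0)=1$ and $A_j(1)\le2$, it follows that $A_j(n)\le F_{n+1}$. This settles $P_0$.

*Positions.* Call an open interval $I=(l,r)$ a *position* if each function has been evaluated at no more than one point of $I$, called its *mark*, and every cell into which the marks divide $I$ satisfies (a). In $P_1$ we require (b) instead.

We can answer any evaluation so that $I$ remains a position, unless it gives some function a second point in $I$. In that case let $x<y$ be its two points. By choosing which has the larger value, with both values above those outside $I$, we can make whichever we please of $(l,y)$ and $(x,r)$ a position. For the function $g$ in $P_1$, both are positions after the same answer.

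Put $G(m)=1+A(0)+\dots+A(m-1)$. We claim that, with $m$ evaluations remaining,
$$|I|\le G(m),\tag{2}$$
$$|I|\le G(m-1)\quad\text{in }P_1,\text{ if }h\text{ has no mark and }m\ge1.\tag{3}$$

Both follow by induction. For $m=0$ the peak can be anywhere in $I$, which gives (2). If the next evaluation leaves $I$ a position, then $|I|\le G(m-1)$. Otherwise one of $(l,x)$ and $(y,r)$ contains no mark, say the first. It is a cell of $(l,y)$, so its length is at most $A(m-1)$. The rest of $I$ has length at most $G(m-1)$, and (2) follows.

In the remaining case of (3), the second point belongs to $g$, and all three pieces of $I$ are free. If $m=1$, this gives $|I|\le1$. If $m\ge2$, the shorter outer piece has length at most $A(m-2)$ by (1), and the rest has length at most $G(m-2)$ by induction.

A position with a single mark and sides $a\le b$ is given the *weight*
$$W=a+\tau b.$$
Suppose that the mark belongs to a function known only to be unimodal, and that this function is evaluated again in $I$. Then we can obtain a position of weight
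$$W'\ge W/\tau.\tag{4}$$
Indeed, let the new point be at distance $e$ from the mark. If it is on the longer side, the available positions have sides $a,e$ and $e,b-e$. Their weights are at least $\tau a+e$ and $e+\tau(b-e)$. The average of these with coefficients $\tau^{-2}$ and $\tau^{-1}$ is $W/\tau$. If the new point is on the shorter side, keeping the old mark gives $W'\ge\tau b\ge W/\tau$.

*Lower bounds for $P_1$ and $P_2$.* Take $j=1$ and then $j=2$. Fix $\kappa_{j-1}<\alpha<\kappa_j$. It suffices to prove that, for some constant $C$,
$$A_j(n)\le B(n):=C\tau^{n-\alpha\sqrt n}\quad\text{for all }n.$$

Suppose not. For each $C\ge1$ take the least $n$ that violates this, and a procedure that handles $L=B(n)$ with $n$ evaluations. As $C\to\infty$ we have $n\to\infty$, and $o(1)$ refers to this limit. For $t=O(\sqrt n)$ and $m=n-O(\sqrt n)$, $m\le n$, we have
$$B(n-t)=L\,\tau^{-t+\alpha t/(2\sqrt n)+o(1)},\qquad G(m)\le(\tau+o(1))B(m).\tag{5}$$
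The second estimate follows by summing $A(m-i)\le B(m)\,\tau^{-i(1-\alpha/\sqrt m)}$ over $1\le i\le m$.

Hold $R=(L-L/n,L)$ in reserve, and start from the position $I=(0,L-L/n)$. In $P_2$, let $h$ denote the function evaluated first. Call an evaluation *ordinary* if it evaluates $h$ at a new point of the current position. The first ordinary evaluation creates a mark, and we answer the later ones by (4).

If the first $t\le3\sqrt n$ evaluations are ordinary, then $R$ is free for $P_{j-1}$ by (c). Thus $L/n\le A_{j-1}(n-t)$, and the bound already proved for $P_{j-1}$ gives
$$t\le(\alpha-\kappa_{j-1}+o(1))\sqrt n.\tag{6}$$
Since $\alpha<3$, the number $t$ of ordinary evaluations before the first other one satisfies (6). Answer evaluation $t+1$ so that the current $I$ remains a position, and put $m=n-t-1$.

We cannot have $t=0$. In $P_1$, (3) would give $|I|\le G(n-2)$. In $P_2$, $I$ would be free, giving $|I|\le B(n-1)$. Both bounds are at most $(1/\tau+o(1))L$, whereas $|I|=L-L/n$.

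After the first evaluation, (1) gives $a\le B(n-2)$. The weight $\tau|I|-a/\tau$ is then at least $(\tau-\tau^{-3}-o(1))L$, and $\tau-\tau^{-3}=\sqrt5/\tau$. By (4), the weight after $t$ evaluations satisfies
$$W\ge(\sqrt5-o(1))\,L\tau^{-t}.\tag{7}$$

In $P_1$, apply (2) to $I$ and (3) to the longer side of the mark of $h$. This gives
$$W=|I|+b/\tau\le G(m)+G(m-1)/\tau\le(\sqrt5+o(1))B(m).$$
In $P_2$, (2) gives $W\le\tau|I|\le(\tau^2+o(1))B(m)$. In both cases,
$$W\le(\sqrt5+o(1))\,\tau^{1-c_j}B(m).$$

Comparing this with (5) and (7), we find $\alpha t/(2\sqrt n)\ge c_j-o(1)$. Together with (6) this forces $\alpha(\alpha-\kappa_{j-1})\ge2c_j$, contrary to $\alpha<\kappa_j$. Theorem 1 follows. ∎

In Johnson's normalization, $n$ evaluations of two functions handle the length $F_n\tau^{-(\kappa_2+o(1))\sqrt n}$. The golden rate survives, but the loss relative to $F_n$ exceeds every power of $n$.

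#### The Case of Many Functions

For general $k$ we determine the second term up to an absolute constant factor.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $k\ge2$ and $L>1$,*
$$c\,(\sqrt{k\ell}+k)\le N_k(L)-\ell\le C\,(\sqrt{k\ell}+k).$$

Proof. *Lower bound.* Let $n=N_k(L)$ and $D=n-\ell$. A function that is still unevaluated after $t$ evaluations may be an arbitrary unimodal function lying below all the others. The one-function theorem then gives
$$L\le F_{n-t}\le\tau^{n-t},$$
so $t\le D$ and $t\le n-2$. Thus $D\ge k-1$, and every function is evaluated within the first $\min(D+1,n-1)$ evaluations.

It remains to bound $D$ below by a multiple of $\sqrt{k\ell}$. For $k<30$ this follows from $D\ge1$, $N_k\ge N_2$ and Theorem 1. Let $k\ge30$.

We play in rounds, between which the position has at most one mark. An unmarked position is given weight $\tau^3|I|/2$. Put $\gamma=\tau^3/4>1$. There are three kinds of round.

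1. The evaluation is at a new point of $I$, and either there is no mark or the marked function is evaluated. Then $W'\ge W/\tau$, by (4) or by $a+\tau b\ge\tau^2(a+b)/2$.

2. The evaluation is outside $I$ or is a repetition. Then $W'=W\ge\gamma W/\tau$.

3. There is a mark, and a different function is evaluated in $I$. This round includes the following evaluation, and we can ensure $W'\ge\gamma W/\tau^2$.

To verify the last claim, let the two marks divide $I$ into cells of lengths $M_1\ge M_2\ge M_3\ge0$. We keep one cell, chosen after seeing the next evaluation point. The longest cell gives weight at least $\tau^2M_1/2$. One of the two longest is missed by that evaluation, and gives at least $\tau^3M_2/2$. For the better choice,
$$W\le\tau(M_1+M_2)+M_3\le\tau M_1+\tau^2M_2\le4W'/\tau,$$
as claimed.

Stop after the round in which the last function is first evaluated. We have then used $t\le\min(D+2,n)$ evaluations. Suppose that $u$ rounds were of the second or third kind. Consecutive rounds of the first kind involve a single function, so $k\le3u+1$.

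Every position has a cell of length at least $W/\tau^2$. Since $\tau/2>\gamma^{-4}$ and $k\ge30$, there is a free cell of length
$$L'\ge L\tau^{-t}\gamma^{u-4}\ge L\,\tau^{-t+k/50}.$$
Moreover $N_k(L')\le n-t$.

We now prove $N_k(L)\ge\ell+\varepsilon\sqrt{k\max(\ell,0)}$, with $\varepsilon=1/13$, by induction on $N_k(L)$. This is trivial for $L\le1$. If $L>1$ and $D<\varepsilon\sqrt{k\ell}$, then $t\le3D<3\varepsilon\sqrt{k\ell}$. The induction hypothesis for $L'$ gives
$$D\ge\frac k{50}+\varepsilon\sqrt k\,\frac{\ell-t}{\sqrt\ell}>\varepsilon\sqrt{k\ell}+\Bigl(\frac1{50}-3\varepsilon^2\Bigr)k>\varepsilon\sqrt{k\ell},$$
a contradiction.

*Upper bound.* It suffices to maximize $f$ over the $H=\lceil2L\rceil-1$ multiples of $1/2$ in $(0,L)$. Number them $1,\dots,H$. Break all ties among values by a fixed order on the pairs (function, point), and let $z^*$ be the resulting maximizer.

Fix $s\ge2$. Form a tree of blocks of consecutive points, with the whole set as root and single points as leaves. Each larger block is divided as evenly as possible into at most $F_{s+1}-1$ children. Since $F_{s+1}-1\ge\tau^{s-1}$, the depth is
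$$d\le1+\frac{\log_\tau H}{s-1}.$$
We shall walk on this tree and back up after mistakes, a device used in noisy search [6].

A *step* uses two indices $i,j$, possibly equal. Let $z$ be the maximizer of $\min(f_i,f_j)$. Comparisons of adjacent points decide, with $O(1)$ evaluations, whether $z$ lies left of, in, or right of a given block. The same is true of the maximizers of $f_i$ and $f_j$.

If $z$ is outside the current block, move to its parent. If $z$ is inside and the block is a leaf, stay. Otherwise move to the child containing $z$, which is found as follows.

- If neither function has its maximum in the block, they are monotone there in opposite senses. Apply Johnson's discrete procedure to the first points of the children, with the eliminations described for $P_0$. This leaves $O(1)$ children to test, and costs $s+O(1)$.
- If one function has its maximum in the block, find the child containing that maximum and test whether it contains $z$. This also costs $s+O(1)$. If the test fails, call the step a *miss* and search $\min(f_i,f_j)$ directly, at a further cost of $2s+O(1)$.

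To choose the indices we keep numbers $p_i$ and $q_i$, initially $1$ and $H$. Each step takes $i$ with $q_i$ largest and $j$ with $p_j$ smallest. It places $z$ in a range $[p,q]$, which is the new block or, after a move upward, everything on one side of the old block. We then replace $q_i$ by $\min(q_i,q)$ and $p_j$ by $\max(p_j,p)$.

Whenever $q_i<H$, the function $f_i$ belongs to a pair whose minimum decreases from $q_i$ on. If this holds for every $i$, then $f$ is the minimum of these pair minima, and decreases from $\max_iq_i$ on. With the symmetric statement, we have at all times
$$\min_jp_j\le z^*\le\max_iq_i.\tag{8}$$
We stop when the two bounds agree.

Now count the steps.

- Suppose a step moves away from the leaf $z^*$, or stays at another leaf. Its range misses $z^*$. By (8), either the chosen $q_i$ falls below $z^*$ for the first time or the chosen $p_j$ rises above it for the first time. There are at most $2k$ such steps.
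- A step that stays at $z^*$ makes one of the $2k$ numbers equal to $z^*$ for the first time. There are at most $2k$ such steps.
- Of the steps toward $z^*$, at most $2k$ make up for steps away. The others, at most $d$ in number, descend an edge of the path to $z^*$ for the first time.

If one of these first descents, from $I$ to $I'$, is a miss, then some $f_i$ has its maximum in $I\setminus I'$. These sets are disjoint, so at most $k$ first descents are misses. The total cost is therefore at most
$$d\,(s+O(1))+O(ks)\le\ell+O(\ell/s+ks).$$
Taking $s=2+\lfloor\sqrt{\ell/k}\rfloor$ completes the proof. ∎

#### The Discrete and Concave Cases

**Theorem 3.** *Let $Q_k(H)$ be the optimal number of evaluations for identifying the maximizer of $\min_if_i$, when the $f_i$ are unimodal on $\{1,\dots,H\}$ and all values are distinct. Let $C_k(H)$ be the analogue of $N_k(H)$ for functions that are both concave and unimodal. Then $Q_k(H)$ and $C_k(H)$ both lie between $N_k(H/12)$ and $N_k(H)+11k$.*

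*Consequently, with $\ell=\log_\tau H$, both satisfy the formula for $N_2$ in Theorem 1 when $k=2$. Both satisfy bounds of the form in Theorem 2 for all $k\ge2$ and all $H$ above an absolute constant.*

Proof. Clearly $C_k(H)\le N_k(H)$, and the grid used above gives $N_k(H/2)\le Q_k(H)$. We show that a procedure for concave functions on $[0,H]$ can be used, at no extra cost, to confine the discrete maximizer to 11 consecutive points. This gives $Q_k(H)\le C_k(H)+11k$. Applied to a grid of spacing $1/12$, it also gives $N_k(H/12)\le C_k(H)$.

Add points $0$ and $H+1$ with a known value below all others. As values are read, replace them by integers in the same order. By starting with wide gaps and halving them, we keep distinct assigned integers more than $kH$ apart. The assignment then extends to the unread values. Next replace each integer $m$ by $-5^{-m}$. All values are now negative, and each is at least one fifth of the smaller of its two neighbors in the same sequence.

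Interpolate each $f_i$ linearly, placing its $j$th value at a *node* in $[j-1,j]$. The two added nodes go at the midpoints of their intervals. The others are placed on demand. When the procedure asks for function $i$ at $y\in[j-1,j]$, we act as follows.

- If node $j$ is unplaced, put it at $y$, unless this is closer than $1/2$ to a placed node of the same function. In that event put it at $j-1/2$.
- If node $j$ is already placed at a point other than $y$, put the adjacent node on the side of $y$ at its midpoint, unless it too is already placed.

Now $y$ is a node or lies between consecutive placed nodes, and we have read at most one new value. Nodes still unplaced at the end go at their midpoints.

Consecutive nodes are between $1/2$ and $2$ apart. So at any node, the chord joining its neighbors gives each of them weight at least $1/5$, and passes below the value at that node. The interpolants are therefore concave. They have no flat pieces, so they are also unimodal.

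Let $z^*$ be the discrete maximizer of $f$. On $[j-1,j]$, each interpolant lies between the least and greatest of its values with indices $j-1,j,j+1$. Suppose that $z^*+5\le H$. A sequence attaining the minimum at $z^*+4$ decreases from $z^*+3$ on. Hence the minimum of the interpolants is at most $f(z^*+4)$ on $[z^*+4,H]$, while it is at least $f(z^*+3)$ on $[z^*+1,z^*+2]$.

With the symmetric argument, the peak of that minimum is always at distance less than 5 from $z^*$. A unit interval containing it leaves at most 11 candidates for $z^*$, as required. ∎
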